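# A Short Proof of the Landmark Discovery Theorem by Independent Line Searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

A landmark of a black box model is an input value at which the qualitative state of the output can change. Sanghi, Paritosh and Thomas showed that, on a grid of $n^d$ inputs, the landmarks separating two cells of at least $\Delta n^d$ points each can be found with high probability in time polynomial in $d$, $\log n$, $1/\Delta$ and the number of landmarks. We give a shorter proof of this guarantee by using a simpler algorithm, which repeats one memoryless trial made of ordinary binary searches. The proof needs a weaker hypothesis, and it improves the stated bounds on running time (at unit cost per query) and error probability. For completeness we also verify the guarantee for the original algorithm. No simplification is claimed for that part.

## 1 Introduction

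Qualitative reasoning describes a quantity by its position relative to a few distinguished values [Forbus, 1984]. When a system is available only as a simulator, these values have to be inferred by running it, and there are usually too many inputs to try them all.

[Sanghi et al., 2005] posed this task as the Landmark Discovery problem. Suppose there are $d$ input variables, each with $n$ values and at most $m$ landmarks. The landmarks cut the input space into grid cells. The main result of that paper, its Theorem 2, is the following guarantee.

> For any constant $c>0$, every landmark that separates two adjacent cells with different outputs and at least $\Delta n^d$ points each can be found in total time $O(m(cd/\Delta)^2\log^2 n)$. The probability of missing any of them is $o(m/n^{cd})$.

Their algorithm, $d$-LD, stores a random sample and examines all its pairs. It checks whether a known landmark already "resolves" a pair, and otherwise searches between the two points in $d$ dimensions.

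We show that the guarantee needs neither the stored sample, nor the notion of resolving, nor a $d$-dimensional search. It is enough to draw two points, run one binary search parallel to each axis, and repeat. The analysis then concerns a single event in a single trial. It gives time $O(c(d/\Delta)^2\log^2 n)$ at unit cost per query, and error probability at most $dm/n^{2cd}$.

Section 2 shows the idea on an example and Section 3 fixes terminology. The proof consists of Lemma 1 and Theorem 1 in Section 4, which then treats $d$-LD separately and compares the two arguments. Section 5 credits earlier work and Section 6 concludes.

## 2 Black Box Landmark Discovery

Consider a compressor with speed $x_1$ and load $x_2$, each measured on a scale from $1$ to an even number $n$. Under light load, $x_2\le n/2$, it vibrates exactly when $x_1>n/2$. Under heavy load its behavior is arbitrary.

Draw two operating points at random. Keep the load of the first, and run a binary search between the two speeds. With probability $2\cdot(1/4)^2$, one point lies in each of the two light-load quadrants. The search then faces a single change of state, so it finds the landmark $n/2+1$. Other draws do no harm, because any change of state that a search locates is a true landmark. We may therefore repeat the trial without knowing which draws were the good ones.

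## 3 Definitions and Terminology

Let $\mathcal I=\{1,\dots,n\}$ with $n\ge2$. The model is an arbitrary function $f:\mathcal I^d\to\tau$, where $\tau$ is a finite set of qualitative states.

A function $g:\mathcal I\to\tau$ has a *jump* at $\ell$ if $g(\ell-1)\ne g(\ell)$. We say that $\ell$ is *between* $u$ and $v$ if $\min(u,v)<\ell\le\max(u,v)$. The restriction of $f$ to the line through $a\in\mathcal I^d$ in direction $j$ is
$$f_{a,j}(t)=f(a_1,\dots,a_{j-1},t,a_{j+1},\dots,a_d).$$
A *landmark* of the variable $x_j$ is a jump of some $f_{a,j}$. Each variable has at most $m$ landmarks, where $m\ge1$. In particular, our bounds also hold if $m$ counts the landmarks of all variables together.

A *box* is a product of $d$ intervals of $\mathcal I$. Let $0<\Delta\le1/2$.

**Definition.** A landmark $\ell$ of $x_j$ is *$\Delta$-large* if there is a box $R$ whose two parts
$$A=\{a\in R:a_j<\ell\},\qquad B=\{a\in R:a_j\ge\ell\}$$
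have at least $\Delta n^d$ points each, and on which $f$ takes two different constant values.

This includes the hypothesis of [Sanghi et al., 2005]. Their *grid cells* are the boxes obtained by cutting each axis just below each of its landmarks. The function $f$ is constant on a cell, since no unit step inside a cell crosses a landmark. Two cells are *$\ell$-separated* if they share a face along the cut at $\ell$ and carry different values. Their union is a box, so $\ell$ is $\Delta$-large whenever both have at least $\Delta n^d$ points.

A query to $f$, a uniform draw from $\mathcal I$, and an operation on a coordinate or index each take unit time. The parameter $c>0$ is a constant, and $o(\cdot)$ refers to $n^d\to\infty$. Since $d\le\log_2 n^d$, we have $d=o(n^{\varepsilon d})$ for every fixed $\varepsilon>0$.

## 4 Algorithms and analysis

We recall binary search for one variable and then apply it, unchanged, to $d$ variables.

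### 4.1 Landmark Discovery with one input variable

**Problem 1 (One jump).**
INPUT: *A function $g:\mathcal I\to\tau$ and positions $u,v\in\mathcal I$.*
OUTPUT: *A jump of $g$ between $u$ and $v$ if $g(u)\neq g(v)$, and nothing otherwise.*

**Algorithm 1** *Search*$(g,u,v)$

1. If $g(u)=g(v)$, return nothing.
2. While $|u-v|>1$, let $w=\lfloor (u+v)/2\rfloor$. Set $u=w$ if $g(w)=g(u)$, and set $v=w$ otherwise.
3. Return $\max(u,v)$.

**Lemma 1.** *Search solves Problem 1 in $O(\log n)$ time.*

PROOF: Each iteration replaces the interval by one of its halves and preserves $g(u)\ne g(v)$. At the end $u$ and $v$ are adjacent, so the larger is a jump. ■

### 4.2 Landmark Discovery with $d$ input variables

**Problem 2 (Large landmarks).**
INPUT: *A function $f:\mathcal I^d\to\tau$ and a number $\Delta$.*
OUTPUT: *For each variable, a set of its landmarks that includes all the $\Delta$-large ones.*

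**Algorithm 2** *Line-LD*$(c,\Delta)$

Repeat the following trial $T=\lceil cd\ln n/\Delta^2\rceil$ times.

1. Draw $a,b\in\mathcal I^d$ uniformly and independently.
2. For $j=1,\dots,d$, run *Search*$(f_{a,j},a_j,b_j)$ and report the result, if any, as a landmark of $x_j$.

**Theorem 1.** *For every $f$ and every constant $c>0$, Line-LD runs in $O(c(d/\Delta)^2\log^2 n)$ time and reports only landmarks. It reports all $\Delta$-large landmarks, except with probability at most $dm/n^{2cd}=o(m/n^{cd})$.*

PROOF: There are $Td$ searches. By Lemma 1, each takes $O(\log n)$ time and can return only a landmark.

Let $\ell$ be a $\Delta$-large landmark of $x_j$, with parts $A$ and $B$. With probability at least $2\Delta^2$, a trial puts one of $a,b$ in $A$ and the other in $B$. The segment searched in direction $j$ then runs from one part to the other inside the box $A\cup B$. Its only jump is $\ell$, so the search returns $\ell$. Hence all $T$ trials miss $\ell$ with probability at most
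$$(1-2\Delta^2)^T\le e^{-2\Delta^2T}\le n^{-2cd}.$$
Summing over at most $dm$ landmarks gives the bound. ■

This proves the guarantee quoted in Section 1. Repeated reports can be removed within the same time bound by keeping one binary trie per variable.

### 4.3 The original algorithm

[Sanghi et al., 2005] state their theorem for $d$-LD by name, so we verify that form as well. Theorem 1 does not depend on this subsection. The covering argument below is theirs. We add implementation details and the estimate needed for the little-$o$ bound.

A landmark of $x_j$ *resolves* two points $a,b$ if it is between $a_j$ and $b_j$, with the endpoint convention of Section 3. Algorithm $d$-LD draws $s=\lceil (c/\Delta)\log n^d\rceil$ independent uniform points. For each pair that has different values and is not resolved by a recorded landmark, it finds a resolving landmark and records it.

**Theorem 2.** *For every constant $c>0$, $d$-LD can be implemented in $O((cd/\Delta)^2\log^2 n)$ time. Suppose that the logarithm in $s$ is binary, or that it is natural and $\Delta$ is fixed. Then, except with probability $o(m/n^{cd})$, $d$-LD finds every landmark $\ell$ having two $\ell$-separated grid cells of at least $\Delta n^d$ points each.*

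PROOF: To resolve $a$ and $b$, change the coordinates of $a$ to those of $b$ one at a time. Some step changes $f$, and *Search* on that segment returns a resolving landmark. This takes $O(d+\log n)$ time.

Label each sample point by its cell in the grid of the landmarks recorded so far. A pair is resolved exactly when its labels differ, which is a constant-time test. After a search, renumber the pairs (old label, side of the new landmark) in $O(s)$ time. Every search increases the number of labels, so there are fewer than $s$ searches. The total time is $O(s^2+s(d+\log n))=O(s^2)$.

If $A$ and $B$ are $\ell$-separated cells, then $\ell$ is the only landmark that resolves a point of $A$ and a point of $B$. It is therefore recorded whenever the sample meets both cells, and the error probability is at most $2dm(1-\Delta)^s$. From $1-\Delta\le e^{-\Delta-\Delta^2/2}$ we get $(1-\Delta)^s\le n^{-(1+\varepsilon)cd}$, where $\varepsilon=\log_2e-1$ for the binary logarithm and $\varepsilon=\Delta/2$ for the natural one. Finally, $2d\,n^{-\varepsilon cd}\to0$. ■

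The original paper does not specify the base, and some such proviso is necessary. Take the natural logarithm, $d=1$, $n=k^2$ and $\Delta=1/k$, and let $f$ be the indicator of $\{1,\dots,k\}$. The sample avoids this set with probability $(1-1/k)^s=(1+o(1))n^{-c}$, and $d$-LD then misses the only landmark. Theorem 1 needs no proviso and holds uniformly in $\Delta$.

### 4.4 Discussion

Both proofs rest on the observation of Sanghi et al. that a point on each side of a landmark determines it. The proof of Theorem 1 removes four further steps.

- **Resolving.** There is no relation between sample pairs and recorded landmarks, and no uniqueness claim about the global grid. The proof looks only at one segment in one box.
- **Search in $d$ dimensions.** The original proof invokes such a search without describing it. Line-LD uses only the textbook routine.
- **Charging of costs.** The original proof charges tests to pairs and searches to newly found landmarks. Here the time is the number of searches multiplied by the cost of one.
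- **Covering two cells.** Two coverage events are replaced by one event per trial. The little-$o$ bound then follows at once. The original calculation ends at $2m/n^{cd}$, which is only $O(m/n^{cd})$ and needs the extra estimate of Section 4.3.

The hypothesis of Theorem 1 is also strictly weaker. In Section 2, let the state under heavy load be the parity of $x_1$. Every grid cell then has at most $n$ of the $n^2$ points, yet the landmark $n/2+1$ of $x_1$ is still $1/4$-large.

The simplification has a cost in a measure that the original theorem does not address. Most steps of $d$-LD may be comparisons of stored points, whereas Line-LD spends its time on queries. When queries are very expensive, $d$-LD may be preferable.

## 5 Related Work

The derivation of qualitative distinctions from a model and a task was formalized in [Struss and Sachenbacher, 1999]. The closest work to ours is [Sanghi et al., 2005], to which we owe the problem, the guarantee, and the combination of uniform sampling with binary search. We know of no other published proof of their theorem.

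The ingredients of Line-LD have appeared elsewhere. Drawing independent random intervals until each change point is isolated in one of them is the idea of wild binary segmentation [Fryzlewicz, 2014], developed for noisy one-dimensional data. Varying each coordinate in turn from a random base point is the radial design of sensitivity analysis [Campolongo et al., 2011]. Our contribution is to observe that these two ideas together give the landmark guarantee directly.

Binary search for axis-parallel boundaries is standard in learning unions of boxes [Bshouty et al., 1998] and in extracting decision trees [Tramèr et al., 2016]. Those algorithms use equivalence queries and leaf identifiers, respectively. [Black et al., 2026] study the query complexity of recovering a labeling in which each class is a single box. Here $f$ is arbitrary outside the boxes that witness a landmark.

## 6 Conclusions and Future Work

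A landmark between two constant boxes of relative size at least $\Delta$ that share a full face is found by one memoryless trial with probability at least $2\Delta^2$. Independent repetition then gives the landmark discovery guarantee.

We have not tried to optimize the dependence on $d$ or $\Delta$. It would be useful to have an equally short analysis of an algorithm that also makes as few queries as $d$-LD.
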